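# Representation Learning for Clustering: Efficient Algorithms and Their Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A user clusters a random sample of a data set in $\mathbb R^d$, and a learner must find a linear mapping under which the optimal $k$-means clustering of the whole data set is close to the user's. Ashtiani and Ben-David bounded the sample complexity of this task for mappings with an $(\eta,\epsilon)$-uniqueness property, and left its computational complexity open. We give a polynomial-time learner for every fixed $k$, even though clustering under a single given mapping is NP-hard for $k=2$. The learner uses $\tilde O(kd/\eta)$ labels, whereas $\tilde O(kd/\epsilon)$ suffice without a time limit. This difference is inherent: for two clusters, polynomial-time learners need $(d/\eta)^{1-o(1)}$ labels unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. With a larger sample, a fraction $\eta/4$ of the user's labels may be arbitrary, while tolerating a fraction $\eta^{1-c}$ is NP-hard for every $c>0$. The problem is also NP-hard when $k$ is part of the input.

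## 1 INTRODUCTION

The output of $k$-means depends on how the data are represented. A collection of documents can be split by topic, by language or by length, according to the weights given to its features. The owner of the collection can rarely write down the right weights, but she can sort a few hundred documents by hand.

Ashtiani and Ben-David (2015) turned this observation into a learning problem. The user clusters a random sample, and the learner picks a mapping under which $k$-means, run on all the data, nearly reproduces her clustering. They showed that a small sample suffices when the candidate mappings have $(\eta,\epsilon)$-unique solutions. This means that clusterings whose cost is within $\eta$ of optimal are within distance $\epsilon$ of the optimum.

Their learner searches over all mappings and solves a $k$-means instance for each one. They left open whether this can be done efficiently, and there is reason for doubt. Each instance is NP-hard already for $k=2$ (Aloise et al., 2009), so the learner cannot even evaluate a general hypothesis. Nor is it enough to predict the user's labels. A mapping may separate her clusters perfectly while a very different clustering has lower cost.

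We ask whether linear representations, or equivalently Mahalanobis metrics, can be learned in polynomial time, and how many labels this takes.

### 1.1 Previous Work

For linear mappings from $\mathbb R^d$ to $\mathbb R^{d'}$, the bound of Ashtiani and Ben-David (2015) is $\tilde O((k+dd')/\epsilon^2)$, with a logarithmic dependence on $1/\eta$.

Practical methods optimize a substitute for the $k$-means criterion, such as a function of pairwise distances (Xing et al., 2002) or a spectral relaxation (Bach and Jordan, 2003). Closest to our algorithm are Finley and Joachims (2008) and Lajugie et al. (2013). They use the linearity of the cost in the metric to obtain a convex large-margin program with one constraint per competing clustering. We use essentially this program. Finding a violated constraint is itself a hard clustering problem, which those works handle by heuristics or relaxation.

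Other work on supervised clustering takes the metric as given (Ashtiani et al., 2016), or recovers a partition without producing a metric for $k$-means (Bressan et al., 2020). Groisman et al. (2026) study the consistency of $k$-means under an estimated metric.

Our task is also an inverse optimization problem. For linear objectives, these are tractable when the forward problem is (Ahuja and Orlin, 2001). For NP-hard forward problems they are typically hard (Bulut and Ralphs, 2021), and harder still when the solution is only partly observed (Grüne et al., 2026).

Tradeoffs between time and sample size go back to Decatur et al. (2000), and Blanc et al. (2025) base them on NP-hardness for specially constructed classes. Our lower bounds concern a fixed natural class. As in Pitt and Valiant (1988), they depend on the form of the output, which here must be a linear mapping.

### 1.2 Contributions

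Our first contribution is an algorithm for the *inverse $k$-means problem* (Theorem 1). Given a clustering of $n$ points, it finds a linear mapping under which that clustering beats its competitors by nearly the largest possible gap. It takes $n^{O(k^2)}$ times a polynomial, in any dimension. The idea is to project each candidate mapping onto the span of the target's centroids. If the projection works, we output it. Otherwise, a clustering that defeats the projection also defeats the candidate, and it can be found in $k-1$ dimensions.

The second contribution is an efficient learner (Theorem 2). It uses $\tilde O(kd/\eta)$ labels and takes $(k/\eta)^{O(k^2)}$ times a polynomial. Its guarantee concerns the global optimum of $k$-means, and it needs no separation or distributional assumption beyond uniqueness. To our knowledge, it is the first polynomial-time learner in this framework.

The third contribution is a set of lower bounds (Theorems 3 and 4). For $k=2$, the dependence of our sample size on both $d$ and $\eta$ is nearly optimal among efficient learners, and so is our tolerance to noise. Without a time limit, $\eta$ plays no role (Proposition 1). The uniqueness parameter therefore measures how much extra supervision efficiency requires.

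Section 2 defines the problem, Section 3 gives the results, and Section 4 lists open problems. Three proofs are deferred to the appendix.

## 2 PROBLEM SETTING

### 2.1 Preliminaries

The data set $X$ is a list of $n$ points of $\mathbb Q^d$, with total bit length $L$. Different entries may have equal coordinates, and $\iota(x)$ denotes the position of $x$ in the list. Let $2\le k\le n$. The notation $\tilde O$ hides logarithmic factors in $k$, $d$ and the inverse accuracy parameters.

A *clustering* of $S\subseteq X$ is a function $P:S\to[k]$, whose parts $P_1,\dots,P_k$ may be empty. The distance between clusterings is

$$\Delta_S(P,Q)=\min_\sigma\frac{|\{x\in S:\sigma(P(x))\neq Q(x)\}|}{|S|},$$

where $\sigma$ ranges over permutations of $[k]$. This is half the distance used by Ashtiani and Ben-David. Uniqueness of a clustering is always meant up to such a permutation.

The cost of $P$ under a linear mapping $A$, of any output dimension, is

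$$\mathrm{COST}_S(A,P)=\min_{\mu_1,\dots,\mu_k}\frac1{|S|}\sum_{x\in S}\|Ax-\mu_{P(x)}\|^2=\langle M,W_P\rangle .$$

Here $M=A^\top A$ and $W_P=\frac1{|S|}\sum_j\sum_{x\in P_j}(x-\bar x_j)(x-\bar x_j)^\top$, where $\bar x_j$ is the mean of $P_j$. We identify $A$ with the positive semidefinite matrix $M$, and algorithms specify a mapping by a rational $M$. A clustering is *$\lambda$-optimal* if its cost is less than the minimum plus $\lambda$.

Additive gaps need a scale. We call $A$ *normalized* if $\|Ax-Ax'\|\le1$ for all $x,x'\in X$. A mapping into $(0,1)^{d'}$, as in Ashtiani and Ben-David, is normalized after division by $\sqrt{d'}$. For normalized $A$, costs lie in $[0,1]$ and

$$|\mathrm{COST}_S(A,P)-\mathrm{COST}_S(A,Q)|\le\Delta_S(P,Q). \tag{1}$$

To see this, take optimal centers for one clustering in the convex hull of $AX$ and use them for the other. Each reassigned point pays at most $1$.

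The *gap* of a clustering $C$ at radius $\rho$ is

$$\mathrm{GAP}^\rho_S(A,C)=\min\{\mathrm{COST}_S(A,P)-\mathrm{COST}_S(A,C):\ \Delta_S(P,C)\ge\rho\},$$

with $\min\emptyset=\infty$. If the gap is at least $\lambda>0$, then every $\lambda$-optimal clustering is at distance less than $\rho$ from $C$. For normalized $A$, (1) and the triangle inequality give

$$\Delta_S(C,C')\le\gamma\ \Longrightarrow\ \mathrm{GAP}_S^{\rho+\gamma}(A,C')\ge \mathrm{GAP}_S^{\rho}(A,C)-\gamma. \tag{2}$$

### 2.2 Formal Problem Statement

**Definition 1 ($(\eta,\epsilon)$-Uniqueness; Ashtiani and Ben-David, 2015).** A mapping $A$ has an *$(\eta,\epsilon)$-unique solution* if the optimal clustering $C^A$ of $X$ is unique and $\mathrm{GAP}^\epsilon_X(A,C^A)\ge\eta$.

Decreasing $\eta$ weakens this condition, so we assume $0<\eta\le\epsilon<1$.

**Definition 2 (Realizable Target).** A clustering $C^*$ of $X$ is *$(\eta,\epsilon)$-realizable with noise $\nu$* if some normalized linear mapping $A$ has an $(\eta,\epsilon)$-unique solution with $\Delta_X(C^*,C^A)\le\nu$.

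A *learner* receives $X$, the parameters $k,\eta,\epsilon,\delta$, and the restriction of such a target to a uniformly random subset $S\subseteq X$ of size $m$. If $m>n$, then $S=X$. It outputs a linear mapping.

The learner *succeeds* if, with probability at least $1-\delta$, every optimal clustering of $X$ under its output is at distance less than $2\epsilon$ from $C^*$. For fixed $k$, it is *efficient* if its running time is polynomial in $L$, $1/\eta$ and $\log(1/\delta)$.

## 3 ANALYSIS AND RESULTS

### 3.1 Linear Clusterings

We use two standard sampling bounds (Blumer et al., 1989; Anthony and Bartlett, 1999). They also hold for sampling without replacement (Hoeffding, 1963).

**Fact 1.** Let a family of subsets of a finite set have VC-dimension $v$. With probability $1-\delta$, a random subset of size $O((v\log\frac2\gamma+\log\frac1\delta)/\gamma)$ meets every member of density greater than $\gamma$.

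**Fact 2.** Let a class of $[0,1]$-valued functions on a finite set have pseudo-dimension $v$. With probability $1-\delta$, a random subset of size $O((v\log\frac2\gamma+\log\frac1\delta)/\gamma^2)$ estimates all their means to within $\gamma$.

**Definition 3 (Linear Clustering).** Let $z:S\to\mathbb R^q$. A clustering $P$ of $S$ is *$z$-linear* if there are affine functions $a_1,\dots,a_k$ such that, for every $x\in S$, the unique maximizer of $j\mapsto a_j(z(x))$ is $P(x)$.

A $z$-linear clustering extends to any larger finite set on which $z$ is defined: keep the functions and break ties toward the smaller index. The extension is $z$-linear, since this rule amounts to a small change in the constant terms.

The following enumeration is in the style of Inaba et al. (1994).

**Lemma 1.** There are at most $(|S|k^2)^{k(q+1)}$ $z$-linear clusterings of $S$. For rational $z$, they can be listed, with their affine functions, in that much time times a polynomial.

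*Proof.* The equations $a_j(z(x))=a_l(z(x))$ define fewer than $|S|k^2$ hyperplanes in a parameter space of dimension $k(q+1)$. Each $z$-linear clustering is realized on an open set, and therefore on a cell of this arrangement. The usual bound on the number of cells gives the count.

To list the clusterings, add the points one at a time. Try all $k$ labels for the new point, and test each candidate by linear programming. ∎

For fixed $P$, it follows that the sets $\{x:Q(x)\ne P(x)\}$, with $Q$ $z$-linear, have VC-dimension $\tilde O(kq)$. Fact 1 then gives the following.

**Corollary 1.** Fix $z$ and $P$, and draw a sample of size $\tilde O((kq+\log\frac1\delta)/\gamma)$. With probability $1-\delta$, every $z$-linear clustering that agrees with $P$ on the sample is within distance $\gamma$ of $P$.

This yields a statistical baseline in which $\eta$ does not appear.

**Proposition 1.** Let $C^*$ be the unique optimum under some linear mapping. Then $C^*$ is linear for $z(x)=x$, and a learner with unlimited time succeeds with $\tilde O((kd+\log\frac1\delta)/\epsilon)$ labels.

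*Proof.* Each point is strictly closer to its own centroid than to that of any other nonempty part, since otherwise moving it would give a second optimum. These comparisons are affine in $x$, and empty parts can be given a very negative constant function. The learner outputs any mapping whose optimum is unique and agrees with the sample. Corollary 1 applies to this optimum. ∎

To compute a gap, we need the best clustering among those far from $C$. It need not be a Voronoi partition. We show that it becomes linear after adding $k+1$ features, by adapting the connection between size constraints and power diagrams (Aurenhammer et al., 1998).

**Lemma 2.** If $\mathrm{GAP}^\rho_S(A,C)$ is finite, it is attained by a clustering that is linear for $z(x)=(Ax,\iota(x),e_{C(x)})$, where $e_1,\dots,e_k$ is the standard basis of $\mathbb R^k$.

*Proof.* Let $y(x)=(Ax,\omega\,\iota(x))$ with $\omega>0$. These points are distinct. Among clusterings at distance at least $\rho$ from $C$, let $P$ minimize the $k$-means cost of the points $y(x)$. There are finitely many clusterings, so for small $\omega$ this $P$ also attains the gap.

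Let $J$ index the nonempty parts of $P$. Let $\mu_j$ be their centroids, and put $q_j(x)=\|y(x)-\mu_j\|^2$. Fix $i\in[k]$. Form a directed graph on $J$ with an arc $j\to l$, for $l\ne j$, whenever $C_i\cap P_j\neq\emptyset$. Give it the weight

$$w_{jl}=\min_{x\in C_i\cap P_j}\big(q_l(x)-q_j(x)\big).$$

Suppose a simple cycle has weight at most zero, and move the minimizing point along each of its arcs. This preserves the size of every intersection of a part of $C$ with a part of $P$, and hence preserves the distance from $C$. With the old centers, the cost does not increase. Each part on the cycle trades one point for a different point, so its centroid moves, and recentering strictly lowers the cost. This contradicts the choice of $P$.

All cycles therefore have positive weight, and they still do after a small decrease of every weight. Shortest-path potentials then give numbers $\beta_{ij}$ with $w_{jl}+\beta_{il}-\beta_{ij}>0$ on every arc. Doing this for all $i$ makes $P(x)$ the unique minimizer of $q_j(x)+\beta_{C(x),j}$ over $j\in J$.

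After removing the common term $\|y(x)\|^2$, these functions are affine in $z(x)$. Negate them, and give the empty parts a very negative constant. ∎

### 3.2 Projecting onto the Centroids

Lemmas 1 and 2 evaluate the gap of a mapping of low rank. However, low-rank matrices do not form a convex set. The next lemma lets us search over all metrics while evaluating only those of rank at most $k-1$. It uses the variance decomposition familiar from reduced $k$-means (De Soete and Carroll, 1994).

Fix a clustering $C$ of $S$. Let the columns of $V\in\mathbb Q^{d\times(k-1)}$ be the differences between the mean of one nonempty part and the means of the other nonempty parts, padded with zero columns. With $+$ denoting the pseudoinverse, define

$$\Phi(M)=MV(V^\top MV)^{+}V^\top M .$$

**Lemma 3 (Projection).** For every $M\succeq0$, the matrix $\Phi(M)$ has rank at most $k-1$ and satisfies $0\preceq\Phi(M)\preceq M$. Moreover, for every clustering $P$ of $S$,

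$$\langle\Phi(M),W_P-W_C\rangle\ \ge\ \langle M,W_P-W_C\rangle .$$

*Proof.* Write $M=A^\top A$. The orthogonal projection onto the column space of $AV$ is $\Pi=AV(V^\top MV)^+V^\top A^\top$. Thus $\Phi(M)=A^\top\Pi A$, which gives the first claims.

Put $B=(I-\Pi)A$. For every $P$,

$$\mathrm{COST}_S(A,P)=\mathrm{COST}_S(\Pi A,P)+\mathrm{COST}_S(B,P).$$

Since $BV=0$, all centroids of $C$ coincide under $B$. So $\mathrm{COST}_S(B,C)$ is the total variance of $BS$, which is at least $\mathrm{COST}_S(B,P)$. Subtracting the identity for $C$ from the identity for $P$ proves the inequality. ∎

In particular, $\Phi$ preserves normalization and never decreases a gap. Also, $\Pi Ax$ is a linear function of $V^\top Mx$. By Lemma 2, every finite gap of $\Phi(M)$ is therefore attained by a clustering that is linear for

$$z_M(x)=(V^\top Mx,\ \iota(x),\ e_{C(x)})\in\mathbb R^{2k}. \tag{3}$$

For rational $M$, both $\Phi(M)$ and $z_M$ are rational and computable in polynomial time.

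### 3.3 The Inverse $k$-Means Problem

We combine these lemmas through the round-or-cut scheme of Carr et al. (2000). We use the ellipsoid method in the following form (Grötschel et al., 1988, Theorem 3.2.1).

**Fact 3.** Let $\mathcal K\subseteq\mathbb R^p$ be a closed convex set inside the ball of radius $R_0$ about the origin, and let $0<r_0<R_0$. In time polynomial in $p$ and the bit lengths of $R_0$, $r_0$ and the answers it receives, the ellipsoid method issues a sequence of rational queries. If each is answered by a linear inequality that holds on $\mathcal K$ and fails at the query, then $\mathcal K$ contains no ball of radius $r_0$.

**Theorem 1 (Inverse $k$-Means).** Let $C$ be a clustering of $S\subseteq X$, and let $\rho>0$ and $\alpha,\delta\in(0,1)$. Let $G^*$ be the maximum of $\mathrm{GAP}_S^\rho(A,C)$ over all normalized linear mappings. A normalized mapping $\hat A$ of rank at most $k-1$ can be found with either of the following guarantees.

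(a) $\mathrm{GAP}^\rho_S(\hat A,C)\ge G^*-\alpha$, deterministically, in time $n^{O(k^2)}\,\mathrm{poly}(L,\log\frac1\alpha)$.

(b) $\mathrm{GAP}^{\rho+\alpha}_S(\hat A,C)\ge G^*-\alpha$, with probability $1-\delta$, in time $(k/\alpha)^{O(k^2)}\,\mathrm{poly}(L,\log\frac1\delta)$.

*Proof.* If $G^*=\infty$, or if all points coincide, any output will do. Otherwise $G^*\in[0,1]$. By a rational change of coordinates on the affine hull of $X$, we may assume that $X$ contains the origin and the standard basis of $\mathbb R^d$. Every normalized $M$ then has entries in $[-1,1]$.

Let $D=\max_{x,x'\in X}\|x-x'\|^2$ and $\tau=\alpha/3$. For $\lambda\in(0,1)$, define the convex set

$$\mathcal K_\lambda=\{M\succeq0:\ M\text{ is normalized and }\mathrm{GAP}^\rho_S(M,C)\ge\lambda\}.$$

*If $G^*\ge\lambda+\tau$, then $\mathcal K_\lambda$ contains a Frobenius ball of radius $\tau/(4D)$.* Let $M^*$ attain $G^*$, and consider $M=(1-\frac\tau2)M^*+E$ with $0\preceq E\preceq\frac{\tau}{2D}I$. This matrix is normalized. Since $W_P\succeq0$ and $\operatorname{tr}W_C\le D$, its gap is at least

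$$(1-\tfrac\tau2)G^*-\langle E,W_C\rangle\ge G^*-\tau\ge\lambda .$$

The admissible $E$ include the ball of radius $\tau/(4D)$ about $\frac{\tau}{4D}I$, which proves the claim.

*Part (a).* Run the ellipsoid method on $\mathcal K_\lambda$, and answer a query $M$ as follows.

1. If $M$ is not positive semidefinite, or violates a constraint $(x-x')^\top M(x-x')\le1$, return a violated linear inequality.
2. Otherwise, list all $z_M$-linear clusterings of $S$.
3. Look for a listed $P$ with $\Delta_S(P,C)\ge\rho$ and $\langle\Phi(M),W_P-W_C\rangle<\lambda$. If there is one, return the inequality $\langle\,\cdot\,,W_P-W_C\rangle\ge\lambda$.
4. If there is none, stop and output $\Phi(M)$.

The inequality in step 3 holds on $\mathcal K_\lambda$ by definition, and it fails at $M$ by Lemma 3. If its left side is identically zero, then $\mathcal K_\lambda$ is empty and the run ends. An output in step 4 has gap at least $\lambda$, because the list contains a clustering that attains this gap.

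Thus each run either produces a normalized mapping of rank at most $k-1$ with gap at least $\lambda$, or proves $G^*<\lambda+\tau$. The zero mapping has gap $0$. Binary search on $[0,1]$, to precision $\tau$, therefore gives gap at least $G^*-2\tau$. Step 2 takes time $n^{O(k^2)}$ times a polynomial, by Lemma 1 and (3).

*Part (b).* Only step 2 changes. Let $Q$ bound the total number of queries. Draw $O(\log(Q/\delta))$ fresh subsets of $S$, each of size $\tilde O(k^2/\tau)$. List the $z_M$-linear clusterings of each subset and extend them to $S$. The inequalities returned in step 3 remain valid.

Let $P$ be a $z_M$-linear clustering attaining $\mathrm{GAP}_S^{\rho+\tau}(\Phi(M),C)$, if this gap is finite. By Corollary 1, except with probability $\delta/Q$, the list contains some $P'$ within distance $\tau$ of $P$. Then $\Delta_S(P',C)\ge\rho$. If we reach step 4, then (1) gives

$$\mathrm{GAP}^{\rho+\tau}_S(\Phi(M),C)\ge\lambda-\tau .$$

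The binary search now ends with gap at least $G^*-3\tau$ at radius $\rho+\tau$, and hence also at radius $\rho+\alpha$. Lemma 1 gives the running time. ∎

For example, take $S=X$, $\rho=1/n$ and $\alpha<G^*$. Part (a) then finds a mapping under which $C$ is exactly the unique $k$-means optimum.

### 3.4 Efficient Learning from a Sample

We now prove the main positive result. Without noise, the learner first labels all of $X$ with error of order $\eta$, and then solves the inverse problem. With noise, it solves the inverse problem on the sample itself.

**Theorem 2 (Efficient Representation Learning).** Let $C^*$ be $(\eta,\epsilon)$-realizable with noise $\nu$. In time $(k/\eta)^{O(k^2)}\,\mathrm{poly}(L,\log\frac1\delta)$, a learner can find a normalized linear mapping into $\mathbb R^{k-1}$ such that, with probability $1-\delta$, every $\frac\eta2$-optimal clustering of $X$ is at distance less than $2\epsilon$ from $C^*$. The following sample sizes suffice.

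(a) If $\nu=0$, then $m=\tilde O\big((kd+\log\frac1\delta)/\eta\big)$.

(b) If $\nu\le\eta/4$, then $m=\tilde O\big((k(d+k)+\log\frac1\delta)/\eta^2\big)$.

*Proof.* Let $A^*$ be the mapping in Definition 2. Each random step below is given failure probability $\delta/2$.

(a) By Proposition 1, $C^*$ is linear in $x$. Use linear programming to find a linear clustering $\tilde C$ of $X$ that agrees with the sample. By Corollary 1, $\Delta_X(\tilde C,C^*)\le\eta/4$. So (2) gives

$$\mathrm{GAP}_X^{\epsilon+\eta/4}(A^*,\tilde C)\ge3\eta/4 .$$

Apply Theorem 1(b) to $\tilde C$, with $\rho=\epsilon+\eta/4$ and $\alpha=\eta/4$. The output satisfies $\mathrm{GAP}_X^{\epsilon+\eta/2}(\hat A,\tilde C)\ge\eta/2$. Every $\frac\eta2$-optimal clustering is therefore within distance $\epsilon+3\eta/4<2\epsilon$ of $C^*$.

(b) Put $\alpha=\eta/20$ and $z(x)=(x,\iota(x),e_{C^*(x)})$. These features are used only in the analysis. Note that $C^*$ is itself $z$-linear. Consider the functions

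$$x\mapsto\mathbf 1[P(x)\neq C^*(x)],\qquad x\mapsto\min\{1,\|Ax-\mu_{P(x)}\|^2\},$$

where $P$ is $z$-linear, $A\in\mathbb R^{(k-1)\times d}$ and $\mu_j\in\mathbb R^{k-1}$.

They have $p=O(k(d+k))$ real parameters. Comparing a value with a threshold is a Boolean combination of $O(k^2)$ inequalities of degree at most two in the parameters. Such a class has pseudo-dimension $O(p\log k)$ (Goldberg and Jerrum, 1995). By Fact 2, all their means on $S$ are within $\alpha$ of their means on $X$.

Now let $A$ be normalized, of rank at most $k-1$, and let $P$ be $z$-linear. Minimizing over permutations, and over centers in the convex hull of $AX$, gives

$$|\Delta_S(P,C^*)-\Delta_X(P,C^*)|\le\alpha,\qquad|\mathrm{COST}_S(A,P)-\mathrm{COST}_X(A,P)|\le\alpha .$$

By Lemma 2, finite gaps on $S$ and on $X$ are attained by $z$-linear clusterings. Extending or restricting these clusterings, we get, for every $\rho$,

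$$\mathrm{GAP}_S^{\rho+\alpha}(A,C^*)\ge\mathrm{GAP}_X^{\rho}(A,C^*)-2\alpha, \tag{4}$$

and the same inequality with $S$ and $X$ exchanged.

By (2), $\mathrm{GAP}_X^{\epsilon+5\alpha}(A^*,C^*)\ge15\alpha$. By Lemma 3, some normalized $A'$ of rank at most $k-1$ satisfies this too. Then (4) gives $\mathrm{GAP}_S^{\epsilon+6\alpha}(A',C^*)\ge13\alpha$.

Theorem 1(b), applied to the labeled sample, returns $\hat A$ with $\mathrm{GAP}_S^{\epsilon+7\alpha}(\hat A,C^*)\ge12\alpha$. The exchanged form of (4) gives $\mathrm{GAP}_X^{\epsilon+8\alpha}(\hat A,C^*)\ge10\alpha=\eta/2$. Finally, $\epsilon+8\alpha<2\epsilon$. ∎

### 3.5 Label Complexity of Efficient Learners

Theorem 2(a) has $\eta$ where Proposition 1 has $\epsilon$, and $\eta$ can be arbitrarily smaller. We show that efficient learners cannot avoid this, even if they may output unnormalized mappings of any rank. Throughout this section, $k=2$, $\epsilon=1/8$ and $\delta=1/4$.

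We start from three equally heavy groups of points on a line, which have two optimal clusterings. A small number of further points will break the tie, and breaking it in the user's favor will require solving many instances of 3SAT.

#### 3.5.1 The Construction

Let $\varphi_1,\dots,\varphi_T$ be 3-CNF formulas, each with $N$ variables and $N$ clauses. Take $d=TN+1$, with basis vectors $e_0$ and $e_{t,i}$ for $t\in[T]$ and $i\in[N]$. For a literal $\ell$ of $\varphi_t$ on variable $i$, let $e_\ell=e_{t,i}$ if $\ell$ is positive and $e_\ell=-e_{t,i}$ otherwise. Put $K=300N$ and $R=170NK$.

The *heavy points* are $H$ copies each of $-e_0$, $0$ and $e_0$. The *light points* form $T$ blocks. Block $t$ consists of the following vectors, each multiplied by $K$:

- for each variable $i$, two copies of the pair $3e_0+e_{t,i}$ and $3e_0-e_{t,i}$;
- for each clause $\ell_1\vee\ell_2\vee\ell_3$, two copies of the pair $-5e_0-e_{\ell_1}-e_{\ell_2}-e_{\ell_3}$ and $e_0$;
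- two copies of $-e_0$;
- one balancing vector, equal to minus the sum of the others.

A block has $8N+3\le11N$ points, and $\sum_{x\in X}x=0$. Let $\gamma=T(8N+3)/n$ be the fraction of light points. We assume

$$\gamma\le 1/(800R^2). \tag{5}$$

Given a satisfying assignment for every formula, define $w^*\in\mathbb Z^d$ by $w_0^*=1$, with $w^*_{t,i}=4$ for true variables and $w^*_{t,i}=-4$ for false ones.

**Lemma 4.** The mapping $x\mapsto\langle w^*,x\rangle/(2R)$ is normalized and has a $\big(\frac{T}{12nR^2},\frac18\big)$-unique solution $C^\circ$. Its parts are $\{x:\langle w^*,x\rangle\le0\}$ and $\{x:\langle w^*,x\rangle\ge1\}$.

Say that $M$ *decodes* block $t$ if setting variable $i$ to true exactly when $e_0^\top Me_{t,i}>0$ satisfies $\varphi_t$.

**Lemma 5.** Let $C^*$ be any clustering that puts the heavy copies of $e_0$ in one part and the other heavy points in the other part. Suppose every optimal clustering under $M\succeq0$ is at distance less than $1/4$ from $C^*$. Then $M$ decodes at least $T/8$ blocks.

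Both lemmas are proved in the appendix. Decoding reads only entries of $M$. This matters because the reduction cannot compute an optimal clustering under a metric of high rank.

#### 3.5.2 The Lower Bounds

**Theorem 3.** Fix constants $a,c>0$.

(a) Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no efficient learner succeeds with $O((d/\eta)^{1-c})$ labels on all noise-free instances with $\eta=1/\lceil d^a\rceil$.

(b) Suppose that, for some $\zeta>0$, 3SAT with $N$ variables and $N$ clauses has no circuits of size $2^{O(N^\zeta)}$. Then the same holds for $O\big(d/(\eta\log^{7/\zeta}d)\big)$ labels.

(c) Unless $\mathrm{NP}=\mathrm{RP}$, no efficient learner succeeds on all instances with noise $\eta^{1-c}$, even when it is given every label.

*Proof.* Let $c_0>0$ be a small enough absolute constant, and suppose $\eta\le c_0N^{-9}$. Choose the largest $H$ for which $n\le T/(12R^2\eta)$. Since $R=51000N^2$, we have

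$$n\ge \frac{T}{24R^2\eta},\qquad\gamma\le264NR^2\eta\le\frac1{800R^2}.$$

So (5) holds. By Lemma 4, $C^\circ$ is $(\eta,1/8)$-realizable without noise.

Suppose an efficient learner succeeds with

$$m\le c_0\,d/(\eta N^6). \tag{6}$$

Since $d\le2TN$, its sample meets any given block with probability at most $11Nm/n\le528c_0R^2/N^4\le1/16$.

Fix one satisfying assignment for each satisfiable formula, and let $\mathcal U$ be any nonempty set of satisfiable formulas. Draw $\varphi_1,\dots,\varphi_T$ independently and uniformly from $\mathcal U$. Run the learner with target $C^\circ$, and pick $t\in[T]$ uniformly.

By Lemma 5, block $t$ is decoded with probability at least $\frac34\cdot\frac18=\frac3{32}$. So with probability at least $\frac1{32}$, block $t$ is decoded although the sample misses it.

By averaging, we can fix $t$, the other formulas, the sampled positions and the learner's random bits so that this event holds for at least a $\frac1{32}$ fraction of $\varphi_t\in\mathcal U$. The labels outside block $t$ do not depend on $\varphi_t$, so the sampled labels are now fixed as well. Hard-wiring these choices gives a circuit of size $\mathrm{poly}(N,T,1/\eta)$ that finds satisfying assignments for a $\frac1{32}$ fraction of $\mathcal U$.

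We now cover all satisfiable formulas greedily, as in Ko (1983). Remove the solved formulas from $\mathcal U$ and repeat. There are at most $(2N)^{3N}$ formulas, so $O(N\log N)$ circuits suffice. Running all of them and checking their outputs decides 3SAT with a circuit of size $\mathrm{poly}(N,T,1/\eta)$.

For (a), take $T=N^b$ with $ab>9$ and $bc>6$. For (b), take $T=2^{\lceil N^\zeta\rceil}$. In both cases, $\eta\le c_0N^{-9}$ and (6) hold for large $N$. The resulting circuits have size $N^{O(1)}$ and $2^{O(N^\zeta)}$, respectively.

For (c), take $T=1$ and $\eta=N^{-b}$, with $b>9$ and $bc>5$. Let $C^*$ separate the heavy copies of $e_0$ from all other points. This target can be written down without knowing an assignment. If $\varphi_1$ is satisfiable, then $\Delta_X(C^*,C^\circ)\le\gamma=O(N^5\eta)$, which is at most $\eta^{1-c}$ for large $N$. By Lemma 5, the learner then reveals a satisfying assignment with probability at least $3/4$. ∎

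Under the assumption in (b), Theorems 2 and 3 determine the label complexity of efficient learning on these instances to be $\tilde\Theta(d/\eta)$. Without a time limit, $\tilde O(d)$ labels suffice.

### 3.6 Many Clusters

Our running times are exponential in $k$. The next result, proved in the appendix, rules out a polynomial dependence.

**Theorem 4.** Suppose we are given $X$, $k$, $\eta$ and a clustering $C$ of $X$, with the promise that $\mathrm{GAP}_X^{1/n}(A,C)\ge\eta$ for some normalized $A$. Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm running in time $\mathrm{poly}(L,1/\eta)$ finds, with probability $3/4$, a linear mapping under which $C$ is the unique optimum.

## 4 CONCLUSIONS AND OPEN PROBLEMS

For a fixed number of clusters, a linear representation for $k$-means can be learned in polynomial time. The learner never solves a high-dimensional clustering problem, because projecting onto the target's centroids only strengthens the target. Efficiency does require more supervision. The learner must know the target to accuracy about $\eta$, even when the user asks only for constant accuracy.

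Our label lower bound is for two clusters. It remains open whether efficient learners need order $kd/\eta$ labels for larger $k$, and whether the factor $1/\eta^2$ is necessary under noise. We also do not know whether the exponent $k^2$ in the running time can be reduced.

Finally, the projection does not preserve restricted families such as diagonal metrics. Identifying the families that can be learned efficiently will require other ideas.

## 5 APPENDIX

### 5.1 A Reflection Identity

Let $\sum_{x\in X}x=0$. For centers $\mu=(\mu_1,\mu_2)$, write

$$J(\mu)=\frac1n\sum_{x}\min_j\|Ax-\mu_j\|^2,\qquad v=\mu_2-\mu_1,\qquad\theta=\tfrac12(\|\mu_2\|^2-\|\mu_1\|^2).$$

The optimal cost is $\mathrm{OPT}=\min_\mu J(\mu)$. For every $y$,

$$\min_j\|y-\mu_j\|^2=\|y\|^2-\langle\mu_1+\mu_2,y\rangle+\tfrac12(\|\mu_1\|^2+\|\mu_2\|^2)-|\langle v,y\rangle-\theta| .$$

The linear term sums to zero over $AX$. Let $\psi(s)=\max\{-1,\min\{1,s\}\}$. For $\theta>0$ we have $|s-\theta|-|s+\theta|=-2\theta\,\psi(s/\theta)$, and therefore

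$$J(-\mu)-J(\mu)=-\frac{2\theta}{n}\sum_{x\in X}\psi\big(\langle v,Ax\rangle/\theta\big). \tag{7}$$

In our construction, the heavy points contribute zero to this sum, by symmetry.

### 5.2 Proof of Lemma 4

We work with the integer values $y=\langle w^*,x\rangle$ and rescale at the end. Before multiplication by $K$, a variable pair has values $7$ and $-1$. A clause pair has one value in $\{-1,-9,-17\}$ and one equal to $1$. Hence $|y|\le17K(8N+2)\le R$ for every point, which gives the normalization.

The signs cancel within each pair, so the signs in a block sum to at most $-2+1$. Thus

$$\sum_{x\in X}\operatorname{sign}(y)\le-T. \tag{8}$$

Put $h=H/n\ge1/4$ and $\eta_0=T/(3n)\le\gamma$. The centers $(-\frac12,1)$ show that $\mathrm{OPT}\le h/2+\gamma R^2$.

Let $P$ be $\eta_0$-optimal, with centroids $\mu_1\le\mu_2$, taken equal if a part is empty. Counting only the heavy points and using (5), we get

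$$F(\mu):=\sum_{y\in\{-1,0,1\}}\min_j(y-\mu_j)^2\le\tfrac12+8\gamma R^2\le\tfrac12+\tfrac1{100}.$$

The values $-1$ and $1$ cannot share a nearest center, since that would give $F\ge2$. If $\mu_1$ is a nearest center of $0$, then

$$F(\mu)=\tfrac12+2(\mu_1+\tfrac12)^2+(\mu_2-1)^2,$$

so $\mu$ lies in $\mathcal B=[-0.6,-0.4]\times[0.9,1.1]$. Otherwise, by symmetry, $(-\mu_2,-\mu_1)\in\mathcal B$.

For centers in $\mathcal B$ we have $v\ge1.3$, $\theta\ge0.225$ and $\theta/v\in[0.15,0.35]$. So $\psi(vy/\theta)=\operatorname{sign}(y)$ for every integer $y$. By (7) and (8), reflecting such centers raises $J$ by at least $0.45\,T/n>\eta_0$. Since $J(\mu)<\mathrm{OPT}+\eta_0$, this excludes $(-\mu_2,-\mu_1)\in\mathcal B$.

Hence $\mu\in\mathcal B$, and its Voronoi partition is $C^\circ$. Each point that $P$ assigns differently pays an extra $2|vy-\theta|\ge0.39$. The cost of $P$ is therefore at least $\mathrm{OPT}+\Delta_X(P,C^\circ)/3$.

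It follows that $C^\circ$ is the unique optimum, and that $\Delta_X(P,C^\circ)<3\eta_0<1/8$. Dividing the mapping by $2R$ divides $\eta_0$ by $4R^2$. ∎

### 5.3 Proof of Lemma 5

Write $M=A^\top A$. The mapping $A$ is not constant on $X$. Otherwise the clustering with a single nonempty part would be optimal, and its distance from $C^*$ is at least $H/n\ge1/4$.

An optimal clustering $P$ therefore has two nonempty parts with distinct centroids $\mu_1,\mu_2$. Each point is strictly closer to its own centroid, since otherwise moving it and recentering would lower the cost. In particular, equal points stay together. As $\Delta_X(P,C^*)<H/n$, we may name the parts so that the heavy copies of $-e_0$ and $0$ lie in $P_1$, and those of $e_0$ lie in $P_2$.

Scale $A$ so that $\|v\|=1$. Let $p=|P_2|/n$, which lies in $[0.33,0.34]$ because $\gamma\le1/100$. The data are centered, so $\mu_1=-pv$ and $\mu_2=(1-p)v$. Put $w=A^\top v$. Since $e_0$ is strictly closer to the second centroid,

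$$w_0>\theta=\tfrac12-p>\tfrac18 .$$

**Step 1: the vector $w$ solves many blocks.** Let $u=w/w_0$. Call block $t$ *solved* if $|u_{t,i}|>2$ for all $i$ and the signs of these coordinates satisfy $\varphi_t$.

A light point $Kg$ contributes $\psi(\kappa\langle u,g\rangle)$ to the sum in (7), where $\kappa=Kw_0/\theta\ge1$. A variable pair contributes

$$\psi(\kappa(3+u_{t,i}))+\psi(\kappa(3-u_{t,i}))\ge0,$$

since $\psi$ is odd and nondecreasing. A clause pair also contributes at least $0$, since its vector $e_0$ contributes $1$. The three remaining points contribute at least $-3$ in total. So every block contributes at least $-3$.

In an unsolved block, some pair contributes $2$. If $|u_{t,i}|\le2$ for some $i$, this is the pair of that variable. Otherwise, some clause has $\langle u,e_\ell\rangle<-2$ for all three literals, and the first vector of its pair has value greater than $-5+6=1$. Each pair occurs twice, so an unsolved block contributes at least $4-3=1$.

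Optimality gives $J(-\mu)\ge J(\mu)$, so the sum in (7) is at most zero. Hence at least $T/4$ blocks are solved.

**Step 2: the signs of $w$ can be read from $M$.** For $Q\subseteq X$, let $s(Q)=\frac1n\sum_{x\in Q}Ax$ and $q=|Q|/n$. If $0<q<1$, the cost of $(Q,X\setminus Q)$ is the total variance minus $\|s(Q)\|^2/(q(1-q))$. Since $P$ is optimal and $s(P_2)=p(1-p)v$,

$$\|s(Q)\|^2\le q(1-q)\,p(1-p)\le q/4 .$$

In particular, $\|s(Q)\|\le\sqrt\gamma/2$ for every set $Q$ of light points.

Splitting $P_2$ into its heavy and light points, and using $p(1-p)>1/5$, gives

$$v=\kappa'Ae_0+\xi,\qquad\kappa'>0,\qquad\|\xi\|\le3\sqrt\gamma .$$

Now split the light points into $Q_+$ and $Q_-$ according to the sign of $\langle\xi,Ax\rangle$. Then

$$\sum_{x\text{ light}}|\langle\xi,Ax\rangle|=n\langle\xi,s(Q_+)-s(Q_-)\rangle\le3\gamma n\le33TN .$$

The four points of variable $(t,i)$ contribute at least $4K|\langle\xi,Ae_{t,i}\rangle|$ to this sum. So at most $33TN/K<T/8$ variables have $|\langle\xi,Ae_{t,i}\rangle|\ge1/4$, and at least $T/8$ solved blocks contain no such variable.

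In each of these blocks, $|w_{t,i}|>2w_0>1/4$ and

$$w_{t,i}=\kappa'\,e_0^\top Me_{t,i}+\langle\xi,Ae_{t,i}\rangle .$$

Thus $e_0^\top Me_{t,i}$ has the sign of $w_{t,i}$ for every $i$, and the block is decoded. ∎

### 5.4 Proof of Theorem 4

Given two formulas, at least one of them unsatisfiable, we use the algorithm to name an unsatisfiable one. The self-reduction argument of Selman (1979) then completes the proof.

**Graphs.** The standard reduction turns $\varphi_s$, for $s=1,2$, into a connected graph $\Gamma_s$ that contains a triangle and is 3-colorable exactly when $\varphi_s$ is satisfiable. Let $G_s=\Gamma_s\times K_3$ be the categorical product. It contains a triangle, and projection onto $K_3$ is a proper coloring $\chi_s$.

Greenwell and Lovász (1974) proved that $\Gamma\times K_3$ is uniquely 3-colorable if $\Gamma$ is connected and not 3-colorable. Conversely, a 3-coloring of $\Gamma_s$ induces a second one of $G_s$. So $\chi_s$ is the only 3-coloring of $G_s$ exactly when $\varphi_s$ is unsatisfiable.

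Let $U$ be the disjoint union of the two vertex sets, with $q=|U|$. Let $E$ contain the edges of both graphs and all pairs between them. Let $D_s$ contain the pairs in $G_s$ that $\chi_s$ colors differently, and let $\bar D_s$ contain all other pairs in $U$.

**Points.** For a graph $F$ on $U$, we define $g_F(v)\in\mathbb Z^{U\times U}$. For each edge $\{v,v'\}$ with $v<v'$, coordinate $(v,v')$ is $1$ in $g_F(v)$ and $-1$ in $g_F(v')$. For each non-neighbor $v'$ of $v$, including $v$ itself, coordinate $(v,v')$ is $1$ in $g_F(v)$. All other entries are zero. For $v\ne v'$, this gives $\frac12\|g_F(v)-g_F(v')\|^2=q+\mathbf 1_F(v,v')$.

Let $f=(f_1,f_2)$, where

$$f_1=(\beta g_E,\ g_{\bar D_1},\ g_{D_2}),\qquad f_2=(\beta g_E,\ g_{\bar D_2},\ g_{D_1}),$$

and each half is padded to $r=O(q^2)$ coordinates, with $r$ a power of two. Set $n=2r^2q$, $\beta=2n$ and $\Lambda=(\beta^2+2)q+1$. Under the metric $M_{a,b}=aI_r\oplus bI_r$, half the squared distance between distinct vertices is

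$$(a+b)(\Lambda+\beta^2\mathbf 1_E)+(a-b)(\mathbf 1_{D_2}-\mathbf 1_{D_1}). \tag{9}$$

Let $O$ range over the $2r^2$ matrices $\operatorname{diag}(h)Z^j$. Here $h$ is a row of a Hadamard matrix of order $2r$, $0\le j<r$, and $Z$ cyclically shifts both halves. Each $O$ preserves $M_{a,b}$. For any symmetric $M'$, the average of $O^\top M'O$ is $M_{a,b}$, where $a$ and $b$ are the mean diagonal entries of $M'$ in the two halves.

The data set consists of the $n$ points $(Of(v),(\Lambda+\beta^2)e_O)$, with a new coordinate vector $e_O$ for each $O$. The clustering $C$ colors each copy of $G_s$ by $\chi_s$, using three clusters of its own. So $k=12r^2$.

**The promise holds.** Suppose $\varphi_1$ is unsatisfiable; the other case is symmetric. Use the metric $M_{1,0}\oplus I$, and write half the squared distance between two points as $\Lambda+\xi(x,x')$. A clustering $P$ with $k'\le k$ nonempty parts has

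$$n\cdot\mathrm{COST}(P)=\Lambda(n-k')+\sum_{j:P_j\neq\emptyset}\frac2{|P_j|}\sum_{\{x,x'\}\subseteq P_j}\xi(x,x'). \tag{10}$$

We always have $\xi\ge-1$, and $\xi=0$ within the parts of $C$. Call a pair *forbidden* if it comes from different matrices $O$, or is a copy of a pair in $E$. Forbidden pairs have $\xi\ge\beta^2-1$. So if a part of $P$ contains one, (10) exceeds its value for $C$ by at least $2\beta^2/n-n\ge1$.

Otherwise, $P$ properly colors each copy of $G_1$ and $G_2$ with clusters of its own. Each copy contains a triangle, so each receives exactly three clusters. Then $P$ agrees with $C$ on the copies of $G_1$. If $P$ differs from $C$, some part contains a pair from $D_2$, and the excess in (10) is at least $2/n$.

The gap is therefore at least $2/n^2$. All distances are polynomial in $n$, so after normalization the promise holds with $\eta=1/\mathrm{poly}(n)$.

**The output names an unsatisfiable formula.** Suppose $C$ is the unique optimum under $M$. Let $M'$ be the submatrix of $M$ on the first $2r$ coordinates, and define $a,b$ from it as above.

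If $\varphi_1$ is satisfiable, fix a second 3-coloring of $G_1$. Using it on any single copy strictly raises the cost. Averaging over the copies, it strictly raises the cost under $M_{a,b}$. Both colorings have three nonempty independent parts, so by (9) the change is a nonnegative multiple of $b-a$. Hence $a<b$.

Thus $a\ge b$ implies that $\varphi_1$ is unsatisfiable. Symmetrically, $b\ge a$ implies that $\varphi_2$ is unsatisfiable.

**Solving SAT.** Fix the variables of a satisfiable formula one at a time. Run the procedure repeatedly on the two restrictions, within its time bound, and discard the one named most often. If exactly one restriction is unsatisfiable, it is discarded with high probability. If both are satisfiable, either choice is safe. We obtain a satisfying assignment with high probability and can verify it, so $\mathrm{NP}=\mathrm{RP}$. ∎
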